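# Summary Nets: Evaluating Queries to Horn Knowledge Bases without a Term-Depth Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query-subquery nets of Nguyen and Cao evaluate queries to Horn knowledge bases with PTIME data complexity by bounding the depth of terms. We replace this bound by a bound on the *width* of a refutation, which counts the symbols that its parts have to share. We give a sound evaluation method that is complete for refutations of width at most $k$. When $k$ and the maximal arity are fixed, it runs in polynomial time in the size of the program and the data together. It works set-at-a-time, allows any control strategy, and loads only clauses and facts that leftmost SLD-resolution would use. For a fixed program and bounded arities, bounded term-depth implies bounded width. The converse fails: constant width also covers refutations with arbitrarily deep terms and exponentially many different atoms. We prove that the degree of the polynomial has to grow linearly with $k$. For Boolean queries on ground data, we also show that a suitable $k$ captures every minor-closed condition on the match graph of a refutation for which a sound, complete and terminating method exists.

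## 1 Introduction

A Horn knowledge base consists of a positive logic program $P$ and a set $I$ of facts, both of which may contain variables and function symbols. Query answering is undecidable in this setting, so a sound method that always terminates must miss some refutations. We may ask of such a method:

- which refutations it is guaranteed to find;
- how much time it needs;
- whether it avoids the part of the knowledge base that is unrelated to the goal.

The generalized QSQR method of Madalińska-Bugaj and Nguyen [13] and the QSQN method of Nguyen and Cao [16, 3] use a term-depth bound $l$. The main result of [16] says that, under any control strategy, QSQN is sound, is complete for the leftmost SLD-refutations whose goals and computed answer have term-depth at most $l$, and has PTIME data complexity for fixed $l$. Later work added negation for deductive databases [4, 5]. Tabled systems also enforce termination by bounding terms, through subgoal abstraction [20] and radial restraint [9].

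Polynomial algorithms that allow deep terms are known for special classes of programs. These include the local inference relations of Givan and McAllester [8], the classes $\mathcal H_2$ and $\mathcal H_3$ of Nielson, Nielson and Seidl [17], and the unary programs of Aubert, Bagnol and Seiller [2]. Each class has its own algorithm, and these results give no guarantee for programs outside the class.

The closest earlier idea comes from verification. Madhusudan and Parlato [14] view a run of an automaton with stacks or queues as a graph. Using the theory of monadic second-order logic on graphs [6, 23], they decide emptiness over runs of bounded treewidth. We take from them the plan of bounding a graph width of a computation instead of the size of its storage. For Horn clauses we must also handle branching proofs, copying and comparison of terms, the occurs check, and non-ground facts of unbounded size. The tree dimension used for Horn clauses in [11] is a different restriction, which concerns only the branching of a proof.

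**Example 1.1.** The following program executes a list of jobs.

$$
\begin{array}{l}
q \gets \mathit{start}(x),\ \mathit{run}(\mathit{cons}(x,\mathit{nil}))\\
\mathit{run}(\mathit{nil}) \gets\\
\mathit{run}(\mathit{cons}(x,w)) \gets \mathit{leaf}(x),\ \mathit{run}(w)\\
\mathit{run}(\mathit{cons}(x,w)) \gets \mathit{split}(x,y,z),\ \mathit{run}(\mathit{cons}(y,\mathit{cons}(z,w)))
\end{array}
$$

For $m\ge1$, take the facts $\mathit{start}(c_m)$, $\mathit{leaf}(c_0)$ and $\mathit{split}(c_i,c_{i-1},c_{i-1})$ for $1\le i\le m$. The goal $\gets q$ has exactly one leftmost refutation, in which the list reaches length $m+1$. If $c_i$ has weight $2^i$, the weight of the list takes every value from $2^m$ down to $0$.

Thus QSQN finds no answer when $l\le m$, and it stores at least $2^m$ input tuples when $l>m$, whatever the control strategy. Our method answers this query on every ground instance in polynomial time, using the width bound $18$ (Corollary 6.8). ◁

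In this paper we define the width of a proof and introduce *summary nets*. They store small descriptions of pieces of proofs, in which terms that need no further inspection are hidden. Let $a\ge2$ bound all arities, and let $b$ bound the number of body atoms in a clause. Our results are as follows.

- Under any control strategy, the method is sound and is complete for proofs of width at most $k$ (Theorems 4.2 and 4.7).
- For fixed $a$ and $k$ it takes polynomial time, even when $P$ is part of the input. It loads only clauses and facts used by leftmost SLD-derivations of the goal (Lemma 5.1 and Theorem 5.2).
- Every refutation in the completeness theorem of [16] has width at most $7(b+1)a^{2l+1}$ (Theorem 6.2). For some $k$ depending only on $P$, $a$ and $l$, our answers also subsume all the answers that QSQN returns (Proposition 6.4).
- Bounded width covers local proofs as well. For a fixed program, ground data and answers of bounded size, it covers all proofs whose match graph has bounded treewidth (Theorem 6.5).
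- For deterministic algorithms and fixed $a\ge3$, the exponent $O(k)$ is optimal up to a constant factor (Theorem 7.1). For Boolean queries on ground data, bounded treewidth cannot be replaced by a weaker minor-closed condition (Theorem 7.2).

Several ingredients are borrowed. Width is a form of branchwidth [22]. Reasoning through the symbols shared by two parts of a theory is the principle of partition-based reasoning [1]. Hiding unshared terms is familiar from Craig interpolation [10], and our input clauses are those of magic templates [19]. To our knowledge, the width measure for arbitrary Horn clauses, the evaluation method, and the proof that width subsumes term-depth are new.

Section 2 fixes notation and defines width. Section 3 presents the method. Section 4 proves soundness and completeness, and Section 5 bounds the running time. Section 6 identifies refutations of bounded width, Section 7 gives the lower bounds, and Section 8 concludes.

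## 2 Preliminaries

We use the standard notions of logic programming [12]. Constants count as function symbols of arity $0$, and the signature has at least one constant. Constants and variables have term-depth $0$. All predicates and function symbols of the input have arity at most $a$, where $a\ge2$.

### 2.1 Substitution and Unification

We solve finite systems of equations by three rules.

- **(U1)** Replace $f(s_1,\dots,s_m)\doteq f(t_1,\dots,t_m)$ by the equations $s_i\doteq t_i$. Here $f$ may also be a predicate.
- **(U2)** Delete $x\doteq x$.
- **(U3)** If $x$ does not occur in $t$, delete $x\doteq t$ or $t\doteq x$ and apply $\{x/t\}$ everywhere.

Every run of these rules terminates. It ends with the empty system exactly when the original system is unifiable, and the bindings then compose to a most general unifier (mgu) [15].

A *marked symbol* $f^i$ is a new copy of the symbol $f$. Different copies count as different symbols, and all of them differ from $f$. The *erasure* of an expression is obtained by removing its marks. The erasure of a successful run is a successful run. Hence **the erasure of an mgu is an mgu of the erased system**.

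### 2.2 Horn Knowledge Bases and Proof Trees

The program $P$ defines the intensional predicates. The instance $I$ is a finite set of facts, not necessarily ground, for the extensional predicates. We regard $K=P\cup I$ as a set of clauses. A *query* is a pair $(P,q(\bar x))$, where $q$ is intensional and $\bar x$ consists of distinct variables. It is *Boolean* if $\bar x$ is empty. A tuple $\bar t$ is a *correct answer* if $K\models\forall(q(\bar t))$.

A *proof tree* over a set of clauses is a finite ordered tree in which each node $\nu$ carries a clause $\varphi_\nu$ and a substitution $\sigma_\nu$, subject to these conditions:

- The root carries a goal $\gets G$ with one atom. Every other node carries a variant of a clause of the set.
- Each node has one child for each of its body atoms.
- If $\mu$ is the child of $\nu$ for the body atom $B$, and $A$ is the head of $\varphi_\mu$, then $B\sigma_\nu=A\sigma_\mu$. We call this the *atom of the edge*.

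If the substitution at the root is empty, the tree is a *proof of* $G$. A tuple $\bar t$ is a correct answer exactly when $q(\bar t)$ has a proof over $K$. An SLD-refutation of $\gets q(\bar x)$ with computed answer $\theta$, under any selection function, gives a proof of $q(\bar x)\theta$ whose non-root nodes are its steps.

### 2.3 Width

A *dictionary* is a finite set $D$ of ground terms that is closed under subterms. Its terms will cost no width. The main choices are $\emptyset$ and the set $D_K$ of ground subterms of $K$. We fix a dictionary throughout.

A *marking* of a proof tree puts marks on some symbol occurrences in its clauses and substitutions so that:

- **(M1)** The equation $B\sigma_\nu=A\sigma_\mu$ of every edge still holds.
- **(M2)** The predicates of all edge atoms are marked, and different edges have different marked predicates.
- **(M3)** Any two subterms of the instantiated clauses $\varphi_\nu\sigma_\nu$, anywhere in the tree, that begin with the same marked symbol are identical.
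- **(M4)** Every such subterm that begins with an unmarked function symbol contains no marks and belongs to $D$.

For a set $X$ of nodes, let $\partial X$ be the set of marked symbols that occur both in some $\varphi_\nu$ with $\nu\in X$ and in some $\varphi_\mu$ with $\mu\notin X$. Occurrences in substitutions do not count, so passing a term through a variable is free. If $X$ is a Boolean combination of $X_1,\dots,X_j$, then

$$\partial X\subseteq\partial X_1\cup\dots\cup\partial X_j. \tag{1}$$

Indeed, if a symbol is in no $\partial X_i$, all the nodes whose clauses contain it lie on the same side of each $X_i$.

A *bracketing* of a set of nodes is a rooted binary tree whose leaves are those nodes. The set of leaves below a vertex of the bracketing is a *cluster*. A cluster need not be connected in the proof tree.

**Definition 2.1.** A marked proof tree has *width at most $k$* if its nodes have a bracketing with $|\partial X|\le k$ for every cluster $X$. An unmarked proof has width at most $k$ if some marking of it does. The width of an SLD-refutation is the width of its proof.

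It makes no difference whether we bracket all the nodes or all but one chosen node $o$. A bracketing of the other nodes can be completed by adding $o$ last. Conversely, a bracketing of all the nodes can be re-rooted at the leaf $o$. Each new cluster is then an old cluster or the complement of one, and complementary sets have the same $\partial$.

## 3 Summary Nets

The algorithm does not use marks. They appear only in its analysis.

For each predicate $p$ we add a predicate $\mathit{in}_p$ of the same arity, and write $\mathit{in}(p(\bar t))$ for $\mathit{in}_p(\bar t)$. The *seed* is the unit clause $\mathit{in}(q(\bar x))\gets$. The *input clauses* of $\varphi=(A\gets B_1,\dots,B_m)$ are

$$\varphi^{[j]}=\bigl(\mathit{in}(B_j)\gets \mathit{in}(A),B_1,\dots,B_{j-1}\bigr),\qquad 1\le j\le m.$$

Let $K^+$ consist of $K$, the seed and all input clauses.

We also add infinitely many function symbols of every arity, called *seals*. Unification treats them as ordinary symbols. A *bundle* is a nonempty finite list of program clauses, which may share variables and seals. Its *shape* is obtained by deleting the arguments of all its atoms. We identify bundles that differ only in the order of their clauses, the names of their variables and seals, or the order of the argument places of a seal.

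**Joins.** Given two bundles, rename their variables and seals apart and concatenate them. Then perform the following step zero or more times:

1. Choose two different clauses $A\gets\Gamma,B,\Gamma'$ and $A'\gets\Delta$ of the list such that $B$ and $A'$ have an mgu $\gamma$.
2. Replace both by the single clause $A\gets\Gamma,\Delta,\Gamma'$.
3. Apply $\gamma$ to the whole list.

Every result is a *join* of the two bundles.

**Reducts.** A *$k$-pattern* for a bundle $S$ is a bundle $\pi$ of the same shape, with new variables and no seals, such that:

- the number of atoms of $\pi$ plus the number of its distinct non-variable subterms outside $D$ is at most $k$;
- each of these subterms begins with a symbol that occurs in $S$.

Suppose that $\pi$ and $S$, unified atom by atom, have an mgu $\gamma$. Let $W$ be the set of those terms $y\gamma$, for $y\in\mathit{Vars}(\pi)$, that are variables. Define $\tau$ on $\mathit{Vars}(\pi)$ by

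$$
y\tau=\begin{cases}y\gamma&\text{if $y\gamma$ is a variable,}\\ \kappa_y(\bar z)&\text{otherwise,}\end{cases}
$$

where $\kappa_y$ is a new seal and $\bar z$ lists $W\cap\mathit{Vars}(y\gamma)$. The bundle $\pi\tau$ is a *$k$-reduct* of $S$. We also call $k$-reducts *summaries*.

**Example 3.1.** Let $S=(p(f(g(x)),x)\gets\,;\ p'(y)\gets p''(y))$. The $4$-pattern $(p(f(u),v)\gets\,;\ p'(u)\gets p''(u))$ gives the reduct

$$\bigl(p(f(\kappa(x)),x)\gets\,;\ p'(\kappa(x))\gets p''(\kappa(x))\bigr).$$

The seal records that the same hidden term occurs in three places. Its argument retains what later occurs checks need. ◁

A *summary net* has one node for each shape, created when it is first needed. The node holds a set of summaries of that shape, each either processed or unprocessed. The nodes for the shapes $(\mathit{in}_p\gets)$ and $(p\gets)$ are called $\mathit{input}\_p$ and $\mathit{ans}\_p$. To *store* a summary is to add it to its node as unprocessed, unless it is already there. To *enter* a clause is to store all its $k$-reducts.

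**Algorithm 1** (for a query $(P,q(\bar x))$ and an instance $I$, with parameters $k$ and $D$).

1. Enter the seed.
2. While some node has unprocessed summaries:
   - Choose such a node $v$ and a nonempty set $\Delta$ of its unprocessed summaries. Declare them processed.
   - For every $S\in\Delta$ and every processed summary $S'$ in the net, including $S$ itself, store all $k$-reducts of all joins of $S$ and $S'$.
   - If $v=\mathit{input}\_p$, *load* each clause of $K$ not yet loaded whose head unifies with a fresh variant of $p(\bar s)$ for some $(\mathit{in}_p(\bar s)\gets)\in\Delta$. Enter that clause and its input clauses.
3. Return the seal-free tuples $\bar s$ such that $(q(\bar s)\gets)$ is in $\mathit{ans}\_q$.

The choices of $v$ and $\Delta$ form the control strategy and are unrestricted. Each summary is processed once, and each clause or fact is loaded at most once.

### 3.1 Relaxing the Width Bound

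Every proof has a marking: mark each predicate by its edge, and each function symbol by the instantiated subterm that it begins. So every proof has finite width. By Theorem 4.7, running Algorithm 1 for $k=1,2,\dots$ eventually produces a generalization of each correct answer.

## 4 Soundness and Completeness

An *expansion* $e$ assigns to each seal $\kappa$ of arity $m$ a seal-free term $t_\kappa$ whose variables are among $m$ parameters $z_1,\dots,z_m$. It acts on expressions by replacing $\kappa(s_1,\dots,s_m)$ with $t_\kappa\{z_1/e(s_1),\dots,z_m/e(s_m)\}$. Since $t_\kappa$ has no other variables,

$$e(E\gamma)=e(E)\gamma^e,\qquad\text{where }x\gamma^e=e(x\gamma). \tag{2}$$

A bundle is *correct* if a single expansion turns all its clauses into logical consequences of $K^+$.

**Lemma 4.1.** Every summary stored by Algorithm 1 is correct.

*Proof.* Entered clauses belong to $K^+$. Two correct bundles with disjoint seals are correct under a common expansion. By (2), instantiation preserves correctness. It also shows that the expansion of a resolvent follows from the expansions of its instantiated premises. So joins of correct bundles are correct.

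Now let $\pi\tau$ be a reduct of a bundle $S$ that is correct under $e$, with $\gamma$ and $W$ as in the definition. Then $\pi\gamma=S\gamma$ is correct under $e$. Let $\zeta$ replace the variables of $\pi\gamma$ outside $W$ by a fixed constant. For each new seal, expand $\kappa_y(\bar z)$ to $e(y\gamma)\zeta$. The variables of this term are among $\bar z$, so this defines an expansion $e'$.

We have $e'(y\tau)=e(y\gamma)\zeta$ for every variable $y$ of $\pi$. Hence $e'(\pi\tau)=e(\pi\gamma)\zeta$, and all clauses of this bundle follow from $K^+$. ◁

**Theorem 4.2 (Soundness).** Every tuple returned by Algorithm 1 is a correct answer.

*Proof.* A returned tuple $\bar s$ has no seals, so $K^+\models\forall(q(\bar s))$ by Lemma 4.1. Every model of $K$ becomes a model of $K^+$ when each $\mathit{in}_p$ is made true everywhere. Hence $K\models\forall(q(\bar s))$. ◁

For the next four lemmas, fix a marked proof tree over $K^+$. If a marked function symbol $g$ occurs in one of its clauses, let $\mathit{val}(g)$ be the unique instantiated subterm beginning with $g$, as given by (M3). We reserve the seal name $\hat g$ for $g$.

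A *valuation* $h$ maps variables to seal-free marked terms. It is extended by

$$h(\hat g(\bar t))=\mathit{val}(g),\qquad h(f(\bar t))=f(h(\bar t))\ \text{ if $f$ is not a seal.}$$

A family of marked atoms is *tame* under $h$ if:

- **(T1)** it does not contain both $g$ and $\hat g$, for any $g$;
- **(T2)** all occurrences of a seal have the same arguments;
- **(T3)** for each argument $t$ of a seal $\hat g$, the term $h(t)$ is a proper subterm of $\mathit{val}(g)$.

**Lemma 4.3.** Consider equations $A\doteq A'$ between atoms of a tame family, each with $h(A)=h(A')$. They have an mgu $\gamma$ such that $h(E\gamma)=h(E)$ for every expression $E$. The family instantiated by $\gamma$ is tame and contains no new symbols.

*Proof.* Run (U1)–(U3), applying each binding to the whole family. We maintain that the family is tame, and that the two sides of each equation are subexpressions of it with the same value under $h$.

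Suppose that neither side of an equation is a variable. Their values begin with the same symbol, so by (T1) the two sides also begin with the same symbol. If it is a seal, the sides are identical by (T2). Otherwise their corresponding arguments have equal values. In both cases (U1) applies and preserves the invariant.

Now consider $x\doteq t$ with $t\ne x$. By (T3), $h$ maps the proper subterms of $t$ to proper subterms of $h(t)$. Since $h(x)=h(t)$, the variable $x$ does not occur in $t$, and (U3) applies. The binding changes no value, introduces no symbol, and acts on all occurrences of a seal in the same way. So the invariant is preserved, and the run succeeds. ◁

Let $X$ be a nonempty set of non-root nodes. Define a marked bundle $[X]$ with one clause for each connected component of $X$. Its head is the atom of the edge that enters the component from above. Its body lists, from left to right, the atoms of the edges that leave the component downwards.

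A marked function symbol is *local* to $X$ if it occurs in the clause of some node of $X$ and in the clause of no node outside $X$. A marked bundle $S$ *represents* $X$ if:

- **(R1)** every marked symbol of $S$ occurs in the clause of some node of $X$, and every seal of $S$ is $\hat g$ for some $g$ local to $X$;
- **(R2)** $S$ is tame under a valuation $h$ with $h(S)=[X]$.

In particular, $\varphi_\nu$ represents $\{\nu\}$, with the valuation $\sigma_\nu$.

**Lemma 4.4.** Let $S_1$ and $S_2$ represent disjoint sets $X_1$ and $X_2$. Then $X_1\cup X_2$ is represented by a bundle whose erasure is a join of the erasures of $S_1$ and $S_2$.

*Proof.* Rename the variables apart and combine the valuations. If $\hat g$ occurs in $S_1$, then $g$ occurs in no clause of $X_2$. By (R1), neither $g$ nor $\hat g$ occurs in $S_2$. The same holds with the indices exchanged. So the two bundles have disjoint seals, and their concatenation is tame.

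Take the edges between $X_1$ and $X_2$ one at a time. Each corresponds to a body atom and a head with the same value. These lie in different clauses of the current bundle, because the proof tree has no cycle. By Lemma 4.3 we can resolve them while preserving values and tameness. At the end the bundle has the value $[X_1\cup X_2]$.

Condition (R1) holds because a symbol local to $X_i$ is local to $X_1\cup X_2$. The claim about erasures follows from Section 2.1. ◁

**Lemma 4.5.** Let $S$ represent $X$, where $|\partial X|\le k$. Then $X$ is represented by a bundle whose erasure is a $k$-reduct of the erasure of $S$.

*Proof.* Let $Z$ be the set of function symbols in $\partial X$ that occur in $S$. For a term $t$ of $[X]$, put

$$
\pi(t)=\begin{cases}
t&\text{if $t$ has no marks and $t\in D$,}\\
g(\pi(t_1),\dots,\pi(t_m))&\text{if $t=g(t_1,\dots,t_m)$ with $g\in Z$,}\\
y_t&\text{otherwise,}
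\end{cases}
$$

where $y_t$ is a new variable depending only on $t$. Let $\pi$ be the result of applying this map to all arguments in $[X]$.

By (M2), $\pi$ has one atom for each predicate in $\partial X$. By (M3), it has at most one non-variable subterm outside $D$ for each symbol of $Z$. So the erasure of $\pi$ is a $k$-pattern for the erasure of $S$.

Extend the valuation by $h(y_t)=t$. Then $h(\pi)=[X]=h(S)$. The atoms of $\pi$ and $S$ together form a tame family, because the symbols of $Z$ already occur in $S$. Lemma 4.3 gives an mgu $\gamma$ of $\pi$ and $S$ with $h(y_t\gamma)=t$. Form $\pi\tau$ as in the definition of a reduct. By Section 2.1, its erasure is a $k$-reduct of the erasure of $S$.

It remains to show that $\pi\tau$ represents $X$. Suppose that $y_t\gamma$ is not a variable. Then $t$ is not a variable either. By (M4) and the definition of $\pi$, we have $t=\mathit{val}(g)$ for a marked symbol $g\notin Z$, and $y_t\gamma$ begins with $\hat g$ or with $g$.

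- In the first case, $g$ is local to $X$ by (R1).
- In the second case, $g$ occurs in $S$ and hence in a clause of $X$. Since $g\notin Z$, we have $g\notin\partial X$. So $g$ is again local to $X$.

We may therefore give the new seal for $y_t$ the name $\hat g$. Different terms $t$ receive different names, by (M3). This proves (R1) and (T2).

The marked function symbols of $\pi\tau$ lie in $Z$ and so are not local, which gives (T1). An argument $z$ of $\hat g$ is a proper subterm of $y_t\gamma$, so $h(z)$ is a proper subterm of $t$, which gives (T3). Finally, $h(y_t\tau)=t$ for every $y_t$, so $h(\pi\tau)=[X]$. ◁

**Lemma 4.6.** Suppose that the marked proof tree has width at most $k$ and root goal $\gets G$. Suppose also that a finished run of Algorithm 1 has entered the erasures of all its non-root clauses. Then the net contains a summary $(A\gets)$ such that $A$, renamed apart, unifies with the erasure of $G$. If the substitution at the root is empty, $A$ can be chosen seal-free and with the erasure of $G$ as an instance.

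*Proof.* At the end of the run, the net contains all $k$-reducts of all joins of its summaries. Take a bracketing of the non-root nodes that witnesses the width. By induction along it, using Lemmas 4.4 and 4.5, every cluster is represented by a bundle whose erasure is stored.

The bundle for the largest cluster has the form $(A'\gets)$, with $h(A')=G\sigma$, where $\sigma$ is the substitution at the root. Rename its variables apart from $G$, and extend $h$ to the variables of $G$ by $\sigma$. No symbol of $G$ is local to this cluster, so $\{A',G\}$ is tame. By Lemma 4.3 the two atoms unify, and hence so do their erasures.

If $\sigma$ is empty, then $h(A')=G$. An outermost seal $\hat g$ of $A'$ would put the local symbol $g$ into $G$, which is impossible. So $A'$ has no seals, and $G$ is an instance of it. ◁

**Theorem 4.7 (Completeness).** If $q(\bar t)$ has a proof over $K$ of width at most $k$, then $\bar t$ is an instance of a tuple returned by Algorithm 1, under any control strategy. In particular, this holds for $\bar t=\bar x\theta$ whenever $\theta$ is the computed answer of an SLD-refutation of width at most $k$.

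*Proof.* The run terminates by Theorem 5.2, whose proof does not use the present theorem. Fix a marked proof of width at most $k$. By Lemma 4.6, it suffices to show that the clause of every non-root node $\mu$ is loaded. We use induction on the preorder of the nodes.

Let $\nu_0,\dots,\nu_d=\mu$ be the path from the root to $\mu$, where $\nu_{i+1}$ is the $j_i$-th child of $\nu_i$. Let $A$ be the head of $\varphi_\mu$. We turn this path upside down to obtain a proof tree over $K^+$.

- The root is $\mu$. It carries $\gets\mathit{in}(A)$ and $\sigma_\mu$, and its child is $\nu_{d-1}$.
- For $1\le i<d$, the node $\nu_i$ carries $\varphi_{\nu_i}^{[j_i]}$ and $\sigma_{\nu_i}$. Its children are $\nu_{i-1}$ and then its first $j_i-1$ original children, with their subtrees.
- The node $\nu_0$ is a leaf. It carries the seed and the substitution that maps $\bar x$ to the marked tuple $\bar t$.

All marks are inherited, with $\mathit{in}_p$ taking the mark of the occurrence of $p$ that it replaces. Conditions (M1)–(M4) still hold.

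Apart from this renaming of predicates, we have only removed nodes and removed symbols from clauses. Restricting the original bracketing to the remaining nodes therefore shows that the new tree has width at most $k$.

Its non-root nodes precede $\mu$ in the original preorder, so their clauses have been entered. By Lemma 4.6, the net contains a unit summary that unifies with the erasure of $\mathit{in}(A)$. The clause of $\mu$ is loaded at the latest when this summary is processed. ◁

## 5 Data Complexity

As in [16], terms are represented by directed acyclic graphs, so that unification takes polynomial time. Let $n$ be the total size of $K$ and the goal. Call a clause of $K$ *relevant* if it is used in some leftmost SLD-derivation from $\gets q(\bar x)$. Let $r\le n$ be the total size of the goal and the relevant clauses.

**Lemma 5.1.** Algorithm 1 loads only relevant clauses.

*Proof.* Call a ground atom *called* if it is the first atom of a goal obtained from a ground instance of $\gets q(\bar x)$ by leftmost resolution with ground instances of clauses of $K$. We claim that a ground atom $A$ is called whenever $K^+\models\mathit{in}(A)$.

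Use induction on a ground derivation of $\mathit{in}(A)$. The case of the seed is immediate. Otherwise the last step uses a ground instance $\mathit{in}(B_j)\gets\mathit{in}(A_0),B_1,\dots,B_{j-1}$ of some $\varphi^{[j]}$, with $A=B_j$. By induction, $A_0$ is called. Resolve it with a corresponding ground instance of $\varphi$. The atoms $B_1,\dots,B_{j-1}$ follow from $K^+$ and hence from $K$, so they can be refuted in turn. Then $B_j$ is the first atom of the goal, which proves the claim.

If a clause is loaded, Lemma 4.1 and (2) give $K^+\models\mathit{in}(A)$ for some ground instance $A$ of its head. So a ground leftmost derivation uses an instance of this clause. Lifting it gives a leftmost SLD-derivation that uses the clause. ◁

**Theorem 5.2.** There is a computable function $C$ such that, under any control strategy, Algorithm 1 stores at most

$$M=C(a,k)\,(r+|D|)^{(a+1)k}$$

summaries and runs in time $M^3(n+|D|)^{O(1)}$. In particular, for fixed $a$ and $k$ and for $D\subseteq D_K$, the time is $n^{O(ak)}$, even if the query is part of the input.

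*Proof.* A pattern has at most $k$ atoms and distinct non-variable subterms outside $D$. Together they have at most $ak$ argument places. So a pattern or a summary is determined by:

- at most $k$ predicates and function symbols;
- at most $ak$ terms of $D$;
- an arrangement of these together with variables and seals.

There are at most $ak$ variables and at most $ak$ seals, and the arguments of a seal are distinct variables. The number of arrangements is therefore bounded in terms of $a$ and $k$. By Lemma 5.1, only $O(r+|D|)$ predicates and function symbols are available. This bounds the numbers of both summaries and patterns by $M$.

Each pair of summaries is considered at most twice, and the number of its joins is bounded in terms of $k$. For each join we try at most $M$ patterns, each requiring one unification. We enter $O(n)$ clauses and try at most $M$ patterns for each. Loading needs at most $Mn$ unifications. Duplicates are detected by putting a summary into a canonical form, trying all orders if necessary, and looking it up in a search tree. Factors that depend only on $a$ and $k$ are absorbed by enlarging $C$. ◁

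## 6 Refutations of Bounded Width

For a non-root node $\nu$, let $T_\nu$ be the set of nodes in its subtree. The *standard bracketing* builds $T_\nu$ from $\{\nu\}$ by adding the subtrees of the children $\mu_1,\mu_2,\dots$ in order. Its clusters have the form

$$X_{\nu,i}=\{\nu\}\cup T_{\mu_1}\cup\dots\cup T_{\mu_i}.$$

Such a cluster is $T_\nu$ with at most $b$ subtrees removed. By (1), the width is therefore at most

$$(b+1)\max_\nu|\partial T_\nu|. \tag{3}$$

For instance, suppose that all arguments of the instantiated atoms lie in $D$, as in the local derivations of [8]. Then only predicates need marks, and the width is at most $b+1$.

For other proofs we obtain a marking by watching unification, much as equivalence classes of subterms are formed in [18]. Take a proof of $Q=q(\bar t)$. Replace its root goal by $\gets q(\bar x)$, with the substitution $\{\bar x/\bar t\}$, and rename all clauses apart. The substitutions then combine into a unifier $\sigma$ of the system that has an equation $B\doteq A$ for each edge. We may also *split* any variable $x$ of a non-root clause with $x\sigma\in D$, replacing its occurrences by distinct new variables with the same value.

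Give each occurrence of a predicate or function symbol in the clauses its own *label*. Let $u_o$ be the subexpression that begins at the label $o$. The label is *live* if $u_o\sigma\notin D$.

A *trace* is a complete run of (U1)–(U3) on the system, in which labels are copied along with their symbols but are otherwise ignored. Two labels *meet* if (U1) is applied to an equation whose sides begin with them. Let $\|Q\|$ be the number of occurrences of function symbols in $Q$ that begin a subterm outside $D$.

**Lemma 6.1.** Given a trace, the proof of $Q$ has a marking with the following property. For every node set $X$, all but at most $\|Q\|$ symbols of $\partial X$ are carried by two live labels that meet, one in a clause of $X$ and the other in a clause outside $X$.

*Proof.* Mark each occurrence by the class of its label under the equivalence relation generated by meeting. The trace becomes a successful run on the marked system and yields a marked mgu $\gamma$.

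At every stage of the run, a subterm beginning with $o$ is $u_o$ under the current substitution. If $o$ and $o'$ meet, then $u_o\gamma=u_{o'}\gamma$ as marked expressions. Hence, in the clauses instantiated by $\gamma$, subterms that begin with the same marked symbol are identical.

The unifier $\sigma$ is the erasure of $\gamma$ followed by some substitution $\delta$. Mark each function symbol in $\delta$ by the subterm that it begins, using new marks. The composition of the two marked substitutions satisfies (M1)–(M3).

Now remove all marks from every instantiated subterm whose erasure is in $D$, at the corresponding positions of the clauses and substitutions. Equal marked terms remain equal, and (M4) holds. The copies of a split variable now have the same unmarked value, so we can identify them again. In the clauses, exactly the live labels remain marked.

Finally, restore the root goal as the marked atom $Q$. This adds at most $\|Q\|$ marked symbols to it. Any other symbol of $\partial X$ is a class of live labels with members on both sides of $X$. A chain of meetings between two such members contains a meeting that crosses $X$. ◁

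### 6.1 Bounded Term-Depth

**Theorem 6.2.** Consider a leftmost SLD-refutation of $K\cup\{\gets q(\bar x)\}$ in which all goals and the computed answer have term-depth at most $l$. For every dictionary, its width is at most $7(b+1)a^{2l+1}$.

*Proof.* A term of depth at most $l$ has at most $2a^l$ positions and at most $a^l$ leaves. In particular, $\|Q\|\le2a^{l+1}$.

Take a trace that solves the edge equations in the order of the refutation. It reproduces the goals up to renaming of variables. The steps of a subtree $T_\nu$ are consecutive. They transform a goal $\gets A,\Gamma$ into $\gets\Gamma\gamma$. Suppose that a label $o$ inside $T_\nu$ meets a label $o'$ outside it. This cannot happen before these steps, so there are two cases.

*They meet during these steps.* The equations solved then contain only labels from $A$ and from the clauses of $T_\nu$. So $o'$ occurs in $A$, which leaves at most $1+2a^{l+1}$ possibilities.

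*They meet later.* Then $o$ occurs in $\Gamma\gamma$ but not in $\Gamma$. It therefore occurs in $y\gamma$ for a variable $y$ of $\Gamma$ that was bound during these steps. Such a variable occurs in $A$, so there are at most $a^{l+1}$ of them. Each $y\gamma$ occurs in a goal and so has depth at most $l$. This leaves at most $2a^{2l+1}$ possibilities for $o$.

By Lemma 6.1,

$$|\partial T_\nu|\le1+4a^{l+1}+2a^{2l+1}\le7a^{2l+1}.$$

The result follows from (3). ◁

**Remark 6.3.** The hypothesis of Theorem 6.2 is exactly that of the completeness theorem in [16, Section 4]. It does not bound the terms assigned to variables that disappear from the goal, and QSQN as given there needs a bound on such terms too.

For example, take the clauses $q(c)\gets p(y)$ and $p(f(c))\gets$, with $p$ intensional and $l=0$. The goals $\gets q(x)$ and $\gets p(y)$ and the answer $c$ all have depth $0$. Yet QSQN discards the tuple $f(c)$ and returns nothing. Theorems 4.7 and 6.2 show that summary nets need no additional hypothesis. ◁

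Because it uses subsumption, QSQN can also return answers not covered by its completeness theorem. We now show that these are found as well. Call a clause *$s$-derivable* if it has at most $s$ occurrences of predicates and function symbols and is either:

- a clause of $P$; or
- the resolvent of an $s$-derivable clause, on its first body atom, with a fact of $I$ or with an $s$-derivable unit clause.

**Proposition 6.4.** If $(Q\gets)$ is $s$-derivable, then $Q$ has a proof of width at most $4s$. Consequently, there is a $k$ depending only on $P$, $a$ and $l$ such that every tuple returned by QSQN with bound $l$ is an instance of a tuple returned by Algorithm 1.

*Proof.* Unfold the derivation into a proof of $Q$. Trace it bottom-up: for each child of a node in turn, solve the equations of its subtree and then the equation of the edge to it.

Let $X=X_{\nu,i}$, where $\nu$ carries a clause of $P$. The equations inside $X$ are solved before any equation of an edge leaving $X$. At that moment, the head and the remaining body atoms of $\nu$ form an $s$-derivable clause. A label of $X$ that meets an outside label must occur in this clause. So $|\partial X|\le s+\|Q\|\le2s$ by Lemma 6.1.

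Every other cluster of the standard bracketing is a single fact of $I$. It is the difference of two clusters of the first kind, so (1) gives the bound $4s$.

In QSQN, a subquery $(\bar t,\delta)$ for the $j$-th body atom of $p(\bar u)\gets B_1,\dots,B_m$ stands for the clause $p(\bar t)\gets(B_j,\dots,B_m)\delta$. An answer stands for a unit clause. Since $\bar t$ and $\delta$ have depth at most $l$, the sizes of these clauses are bounded by some $s$ depending only on $P$, $a$ and $l$.

Each such clause is an instance of a clause of $P$, or a resolvent of an earlier one with a fact or an earlier answer. A generalization of a clause has no more symbol occurrences than the clause itself. By induction and lifting, each of them is therefore an instance of an $s$-derivable clause. Take $k=4s$ and apply Theorem 4.7. ◁

### 6.2 Unbounded Term-Depth

The *match graph* of a trace has the nodes of the proof as its vertices. Two nodes are adjacent if a live label of one meets a live label of the other.

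Recall that a graph has *treewidth* at most $w$ if it has a tree of vertex sets, called bags, of size at most $w+1$, such that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Taking minors does not increase treewidth.

**Theorem 6.5.** Suppose that a proof of $Q$ has a trace whose match graph has treewidth at most $w$, and that each clause has at most $c$ live labels. Then the proof has width at most $c(w+1)+\|Q\|$.

*Proof.* Root a tree of bags and assign each node of the proof to one bag containing it. Build a bracketing bottom-up. At a bag $\beta$, merge one at a time the sets built at its children and the single nodes assigned to $\beta$.

Let $X$ be a set formed at $\beta$, and let $uv$ be an edge of the match graph with $u\in X$ and $u,v\notin\beta$. Then $u$ is assigned within the subtree of a child of $\beta$ that has already been merged. All bags containing $u$ lie in that subtree. One of them contains $v$, so all bags containing $v$ lie there too. Hence $v\in X$.

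Thus every edge leaving $X$ has an end in $\beta$. The nodes of $\beta$ have at most $c(w+1)$ live labels in total, and Lemma 6.1 gives the bound. For a single node, the same lemma gives $c+\|Q\|$. ◁

Let $c_P$ be the largest number of occurrences of predicates and function symbols in a clause of $P$. If $I$ is ground and $D\supseteq D_K$, a fact has only one live label, so we can take $c=c_P$.

**Example 6.6.** The following program asks for the pairs of vertices of a ground edge-labelled graph that are joined by a walk spelling a palindrome.

$$
\begin{array}{l}
q(u,v)\gets\mathit{walk}(u,v,x),\ \mathit{rev}(x,\mathit{nil},x)\\
\mathit{walk}(u,u,\mathit{nil})\gets\mathit{node}(u)\\
\mathit{walk}(u,v,\mathit{cons}(y,x))\gets\mathit{edge}(u,y,u'),\ \mathit{walk}(u',v,x)\\
\mathit{rev}(\mathit{nil},x,x)\gets\\
\mathit{rev}(\mathit{cons}(y,x),x',x'')\gets\mathit{rev}(x,\mathit{cons}(y,x'),x'')
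\end{array}
$$

Let the vertices and letters be constants, and let $D=D_K$. For a walk of length $m$, let $W_i$ and $R_i$ be the $i$-th recursive steps of $\mathit{walk}$ and $\mathit{rev}$. In the leftmost trace, the match graph consists of the proof tree and the edges $W_iR_i$ and $W_iR_{m+1-i}$.

Group the steps with indices $i$ and $m+1-i$. Use the unions of consecutive groups as bags, and add the step for $q$ to the first bag. The remaining nodes form pendant trees, so the treewidth is at most $8$. A constant width bound therefore finds all answers, although the program builds, copies and compares lists of unbounded length. ◁

Call a variable of a clause *anchored* if it occurs in an extensional body atom. A program is *tree-wired* if each of its clauses satisfies two conditions:

- Every unanchored variable occurs at most twice.
- The multigraph on the atoms of the clause, including the head, that has one edge for each unanchored variable with two occurrences is a forest. Loops and parallel edges count as cycles.

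The program of Example 1.1 is tree-wired. So is any clause $p(s)\gets p'(t)$ whose function symbols are unary. This class is close to $\mathcal H_3$ [17], and we do not claim that its tractability is new in itself. It illustrates what the general method achieves without any special treatment.

**Lemma 6.7.** If $P$ is tree-wired, $I$ is ground and $D\supseteq D_K$, then every proof over $K$ has a trace whose match graph has treewidth at most $2$.

*Proof.* Anchored variables have values in $D$, so we split them. Every variable then occurs at most twice in the system of equations.

Form a graph $F$ whose vertices are the labels and the variables. Join each label to the top of each of its arguments, and join the tops of the two sides of each equation. For each clause, add a *hub* adjacent to one predicate label in each connected component of that clause. A clause with its hub is a tree, so $F$ is a tree.

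We prove the following for every unifiable system in which each label occurs once, each variable occurs at most twice, and the graph $F$, with hubs attached only to labels, is a forest. There is a run in which labels meet only within components of $F$, and for which $F$, with an edge added for each meeting, has treewidth at most $2$. We use induction on the number of vertices.

*Case 1: the two sides of some equation begin with labels $u$ and $v$.* Apply (U1). This deletes $u$ and $v$ and joins the tops $s_i$ and $t_i$ of their corresponding arguments. Since $uv$ is an edge of a forest, the other neighbours of $u$ and $v$ lie in pairwise different components of $F-\{u,v\}$. So the new graph is a forest. The edges $s_it_i$ and any hubs formerly adjacent to $u$ or $v$ lie in pairwise different components of it.

By induction, each component has a suitable tree of bags. Add the bag $\{u,v\}$. For each $i$, connect it through the bags $\{u,v,t_i\}$ and $\{u,s_i,t_i\}$ to a bag containing $s_i$ and $t_i$. For each adjacent hub $z$, connect it through $\{u,v,z\}$ to a bag containing $z$.

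*Case 2: one side of some equation is a variable with a second occurrence.* Apply (U3). The other side is moved to that occurrence and is not duplicated. In $F$, this replaces a vertex of degree two by an edge between its neighbours. Apply induction, and then add one bag for that vertex and its two neighbours.

*Case 3: neither case applies.* Every equation then has a side that is a variable occurring nowhere else. Rule (U3) finishes the run without any meeting.

This proves the assertion. Contracting each clause together with its hub gives a graph that contains the match graph. ◁

**Corollary 6.8.** Let $P$ be a fixed tree-wired program, and consider ground instances of bounded arity. With $k=3c_P$ and $D\supseteq D_K$, Algorithm 1 returns a generalization of every correct answer whose components lie in $D$, in time polynomial in $n+|D|$. In particular, it decides Boolean queries. ◁

This follows from Lemma 6.7 and Theorems 6.5, 4.2, 4.7 and 5.2, since $\|Q\|=0$ for such answers. To test a given ground tuple, add its subterms to $D$. In Example 1.1 we have $c_P=6$.

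## 7 Lower Bounds

Both results of this section adapt standard arguments. They show how far the guarantees above can be strengthened.

**Theorem 7.1.** There are a Boolean query $(P_0,q)$ and a constant $\varepsilon>0$ such that the following holds for all sufficiently large $k$, with $a=3$ and $D=\emptyset$. No sound deterministic algorithm running in time $O(n^{\varepsilon k})$ accepts all instances on which $q$ has a proof of width at most $k$.

*Proof.* Let $P_0$ be

$$
\begin{array}{l}
q\gets\mathit{holds}(\mathit{cons}(\mathit{accept},\mathit{nil}))\\
\mathit{holds}(x)\gets\mathit{axiom}(x)\\
\mathit{holds}(x)\gets\mathit{rule}(x,y,z),\ \mathit{holds}(y),\ \mathit{holds}(z).
\end{array}
$$

We use the standard Datalog simulation of Turing machines [7], in which times and tape positions are $d$-tuples of input positions. Given a deterministic one-tape machine that takes fewer than $m^d$ steps on inputs of length $m$, it provides a Datalog program that derives $\mathit{accept}$ exactly on accepted inputs. An input is given by $O(m)$ facts describing its letters, its endpoints and its successor relation. Arities, and numbers of variables per rule, are $O(d)$ with an absolute constant. By introducing predicates that carry all the variables of a rule, we can make every rule have exactly two body atoms.

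Encode an atom as the list consisting of its predicate name and its arguments. Put the codes of the facts into $\mathit{axiom}$, and the non-ground codes of the rules into $\mathit{rule}$. The resulting instance takes $O(m\log m)$ bits, and $q$ follows exactly when the machine accepts.

If it accepts, lifting a ground Datalog derivation shows that $(q\gets)$ is $O(d)$-derivable. By Proposition 6.4, $q$ then has a proof of width at most $C_0d$, where $C_0$ is an absolute constant.

Put $d=\lfloor k/C_0\rfloor$. An algorithm as in the statement would decide the language of every such machine in time $m^{O(\varepsilon k+1)}$. For small $\varepsilon$ and large $k$, this contradicts the deterministic time hierarchy theorem. ◁

The next result is in the spirit of Seese's theorem [23]. It uses the theorem of Robertson and Seymour [21] that the graphs excluding a fixed planar graph as a minor have bounded treewidth.

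**Theorem 7.2.** Let $\mathcal G$ be a minor-closed class of graphs. Consider Boolean queries on ground instances of bounded arity, with $D=D_K$. Call an algorithm *$\mathcal G$-complete* if it accepts whenever $q$ has a proof with a trace whose match graph is in $\mathcal G$.

1. If $\mathcal G$ has bounded treewidth, then for each query there is a $k$ for which Algorithm 1 is sound, is $\mathcal G$-complete and has PTIME data complexity.
2. Otherwise, there is a query for which no sound and terminating algorithm is $\mathcal G$-complete.

*Proof.* Part 1 follows from Theorems 6.5, 4.2, 4.7 and 5.2.

In part 2, $\mathcal G$ contains all planar graphs by [21]. Take the following program, together with the two analogous clauses for the second stack $y$.

$$
\begin{array}{l}
q\gets\mathit{start}(u),\ \mathit{run}(u,\mathit{nil},\mathit{nil})\\
\mathit{run}(u,x,y)\gets\mathit{stop}(u)\\
\mathit{run}(u,x,y)\gets\mathit{push}_1(u,z,v),\ \mathit{run}(v,\mathit{cons}(z,x),y)\\
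\mathit{run}(u,\mathit{cons}(z,x),y)\gets\mathit{pop}_1(u,z,v),\ \mathit{run}(v,x,y)
\end{array}
$$

On function-free ground instances, $q$ expresses state reachability for machines with two stacks, which is undecidable.

The match graph of the leftmost trace consists of a path with pendant leaves and an edge from each pop to the corresponding push. The edges of one stack do not cross each other. Drawing those of the two stacks on opposite sides of the path shows that the graph is planar. A sound, terminating and $\mathcal G$-complete algorithm would therefore decide reachability. ◁

## 8 Conclusions

Polynomial-time evaluation of queries to Horn knowledge bases of bounded arity does not require a term-depth bound. A width bound suffices. For a fixed program it covers all refutations in the completeness theorem of Nguyen and Cao, as well as local proofs and proofs that manipulate terms of unbounded depth. Summary nets retain set-at-a-time processing and a free choice of control strategy, and on Example 1.1 they replace exponential time by polynomial time.

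Our bounds are asymptotic, and the factor $C(a,k)$ is large. The method is goal-directed in the sense of Lemma 5.1: it loads only relevant clauses, but it combines their summaries without further guidance from the goal. It remains open how far joins and patterns can be restricted without losing completeness.
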